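\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Example}{Example}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\def \E{\mathbb{E}}
\def \N{\mathbb{N}}
\def \R{\mathbb{R}}
\def \Sc{{\mathcal S}}
\def \Pc{{\mathcal P}}
\def \eps{\varepsilon}
\def \tJ{\widetilde{J}}

\title{Relaxed Equilibria for Finite-State Time-Inconsistent\\ Markov Decision Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
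\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bayraktar, Huang, Wang, and Zhou that a finite-state Markov decision process (MDP) with general discounting has a relaxed equilibrium. We assume a compact metric action space, rewards and transitions that are continuous in the action, and a bound on the rewards that is summable (or integrable) over time. In continuous time, the reward must also be continuous at time zero, uniformly in the action. When the transition matrix is treated as a separate unknown, the continuation value becomes affine in the policy and the problem becomes finite-dimensional. One application of Brouwer's theorem to a nearest-point map then gives an exact equilibrium. The proof uses no entropy regularization, no weak convergence of measures, and no set-valued fixed-point theorem. The Lipschitz and cone conditions of the original theorem are not needed, and the equilibrium obtained randomizes over finitely many actions.
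\end{abstract}

\textbf{Keywords:} time inconsistency, Markov decision processes, relaxed equilibria, Brouwer's fixed-point theorem, nearest-point projection

\section{Introduction}
An agent who discounts non-exponentially may wish to abandon tomorrow the plan that she finds best today. Since Strotz \cite{Strotz55}, it has been customary to regard her selves at different dates as players in a game, and to seek a policy that none of them can improve upon alone. For a Markov decision process (MDP) on an infinite horizon, there is no last self from which to argue backward, and the existence of such an {\it equilibrium} is a fixed-point problem.

For finitely many states, Huang and Zhou \cite{HZ21} obtain deterministic equilibria from the Kakutani--Fan theorem, under convexity and concavity conditions. Without such conditions, one may have to randomize. Ja\'skiewicz and Nowak \cite{JN21} find randomized, or {\it relaxed}, equilibria on general state spaces when discounting is quasi-hyperbolic. Bayraktar, Huang, Wang, and Zhou \cite[Theorems 2.2 and 3.2]{BHWZ} prove that relaxed equilibria exist for finitely many states and general summable (or integrable) discounting, assuming Lipschitz data and a cone condition on the compact action space. They add an entropy term to the reward, estimate the entropy of Gibbs densities, solve each regularized problem by Brouwer's theorem, and identify a weak limit of the solutions as the regularization vanishes.

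Later work treats larger models by two methods. Cao and Wang \cite{CW26} carry the entropy method over to countably many states and unbounded rewards. Wang and Zhou \cite{WZ26} dispense with entropy in a mean field game, by applying the Kakutani--Fan--Glicksberg theorem \cite{Fan52,Glicksberg52} on a weakly compact space of relaxed policies.\footnote{Both papers also describe an existence result for discrete-time games on uncountable state spaces, based on weak-star compactness of strategies (reference 24 of \cite{WZ26}). We know it only through these descriptions.} In both methods, the equilibrium is found by compactness in an infinite-dimensional space of measures.

In this paper, we prove the existence theorem of \cite{BHWZ} in Euclidean space. A policy enters its continuation value in two places: through the rewards, and through the powers of the transition matrix. We replace the matrix by a free variable $P$, and require only at the fixed point that $P$ be the matrix of the policy. For fixed $P$, everything is affine in the policy, so that randomization amounts to taking a convex hull in finite dimensions. We attach the current self's payoff to this hull as an extra coordinate, called the height. Our map raises a point by one unit and projects it back onto the hull. A fixed point is then a highest point of its own hull, and writing it as a convex combination exhibits an equilibrium. The whole discrete-time argument consists of Lemma~\ref{lem:fp} and Theorem~\ref{thm:discrete}. It needs only a compact metric action space, continuity in the action, and a summable bound on the rewards.

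The same lemma covers continuous time, with matrix exponentials in place of matrix powers; see Theorem~\ref{thm:continuous}. There we also assume that the reward is continuous at time zero, uniformly in the action. Continuity in time is not listed in \cite[Theorem 3.2]{BHWZ}, but it is a hypothesis of the expansion \cite[Lemma 3.1]{BHWZ} on which that theorem rests. Example~\ref{ex:time} shows that the theorem is false if no condition of this kind is imposed.

The devices we use have a history. Projection followed by Brouwer's theorem is the textbook treatment of variational inequalities (see Kinderlehrer and Stampacchia \cite[Chapter I]{KS80}), and projection onto a moving convex set is used for quasi-variational inequalities (see Chan and Pang \cite{CP82}). Geanakoplos \cite{Geanakoplos03} similarly replaces best responses by single-valued maps, to obtain Nash and Walras equilibria from Brouwer's theorem. Treating the value vector as a separate unknown is familiar from stochastic games (see Fink \cite{Fink64}). Lemma~\ref{lem:fp} is not new as a statement, as it also follows from Kakutani's theorem \cite{Kakutani41}. Our contribution is the reduction of the time-inconsistent MDP to this lemma by freeing the transition matrix, and the resulting proof.

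Section~\ref{sec:discrete} below proves existence in discrete time, and Section~\ref{sec:continuous} does so in continuous time. Section~\ref{sec:discussion} compares the proof with the other approaches and records two complements. The appendix proves one of them and plays no role in the existence theorems.

\section{Equilibria in Discrete Time}\label{sec:discrete}
Let $\Sc=\{1,\dots,d\}$ be the state space and let the action space $U$ be a nonempty compact metric space. If action $u$ is used in state $i$, the next state is drawn from a probability vector $p^u_i\in\R^d$. The current self assigns the reward $f(k,i,u)$ to using $u$ in state $i$ after a delay of $k\in\N_0:=\{0,1,\dots\}$ periods. Discounting corresponds to $f(k,i,u)=\beta(k)g(i,u)$, but we do not require this form.

\begin{Assumption}\label{as:discrete}
For all $k\in\N_0$ and $i\in\Sc$, both $p^u_i$ and $f(k,i,u)$ are continuous in $u$. Moreover, $M:=\sum_{k=0}^\infty\max_{i,u}|f(k,i,u)|<\infty$.
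\end{Assumption}

Write $\Pc(U)$ for the set of Borel probability measures on $U$. A {\it relaxed control} is an element $\pi$ of $\Pi:=\Pc(U)^d$; it draws the action from $\pi(i)$ at each visit to state $i$. A {\it standard control} is an element $\alpha$ of $U^d$, identified with the relaxed control made of the Dirac measures $\delta_{\alpha(i)}$. For $\pi\in\Pi$, define a stochastic matrix $p^\pi$ and column vectors $f^\pi(k)\in\R^d$ by
\[
p^\pi_{ij}:=\int_U p^u_{ij}\,\pi(i)(du),\qquad f^\pi(k)_i:=\int_U f(k,i,u)\,\pi(i)(du).
\]
Under $\pi$, the state process $X$ is a Markov chain with transition matrix $p^\pi$. The expected total rewards $J^\pi(i):=\E_i\big[\sum_{k\ge0}f^\pi(k)_{X_k}\big]$ therefore form the vector
\begin{equation}\label{J}
J^\pi=\sum_{k=0}^\infty (p^\pi)^k f^\pi(k).
\end{equation}
Let $J^{\pi'\otimes_1\pi}$ be the vector of expected total rewards when $\pi'$ is used at time $0$ and $\pi$ afterward.

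\begin{Definition}[\cite{BHWZ}]
A control $\pi\in\Pi$ is a relaxed equilibrium for \eqref{J} if $J^{\pi'\otimes_1\pi}(i)\le J^\pi(i)$ for all $\pi'\in\Pi$ and $i\in\Sc$.
\end{Definition}

Conditioning on $X_1$ gives
\[
J^{\pi'\otimes_1\pi}=f^{\pi'}(0)+p^{\pi'}V^\pi,\qquad\text{where}\quad V^\pi:=\sum_{k=0}^\infty (p^\pi)^k f^\pi(k+1).
\]
The $i^{th}$ entry is the $\pi'(i)$-average of $f(0,i,u)+p^u_i\cdot V^\pi$, and it equals $J^\pi(i)$ when $\pi'=\pi$. Hence, with $E(y,i):=\argmax_{u\in U}\{f(0,i,u)+p^u_i\cdot y\}$, we recover the criterion of \cite{BHWZ}:
\begin{equation}\label{criterion}
\pi\text{ is a relaxed equilibrium}\iff \pi(i)\text{ is concentrated on }E(V^\pi,i)\text{ for all }i\in\Sc.
\end{equation}

\subsection{A Fixed-Point Lemma}
We use three standard facts about Euclidean space.
\begin{itemize}
\item[(i)] The convex hull of a compact set is compact \cite[Theorem 17.2]{Rockafellar70}.
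\item[(ii)] A nonempty compact convex set $C$ has exactly one point $x$ nearest to a given point $v$. It is characterized by $x\in C$ and $(v-x)\cdot(c-x)\le0$ for all $c\in C$ \cite[Chapter I]{KS80}.
\item[(iii)] (Brouwer) A continuous map of a nonempty compact convex set into itself has a fixed point.
\end{itemize}

\begin{Lemma}\label{lem:fp}
Let $K$ be a nonempty compact convex subset of a Euclidean space and $A$ a nonempty compact metric space. Let $F:K\times A\to K$ and $h:K\times A\to\R$ be continuous. Then there exist $z\in K$, finitely many maximizers $a_1,\dots,a_N$ of $h(z,\cdot)$, and positive weights $w_1,\dots,w_N$ with sum $1$, such that $z=\sum_m w_mF(z,a_m)$.
\end{Lemma}

\begin{proof}
Put $I:=[\min h,\max h]$. By (i) and (ii), we may define $T:K\times I\to K\times I$ by
\begin{equation}\label{T}
\begin{aligned}
C(z)&:=\conv\big\{\big(F(z,a),h(z,a)\big):a\in A\big\}\subseteq K\times I,\\
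T(z,s)&:=\text{the point of $C(z)$ nearest to $(z,s+1)$}.
\end{aligned}
\end{equation}
To see that $T$ is continuous, let $(z_n,s_n)\to(z,s)$. As $F$ and $h$ are uniformly continuous, there are $\eps_n\to0$ such that every point of either $C(z_n)$ or $C(z)$ is within $\eps_n$ of the other set. In particular,
\[
|T(z_n,s_n)-(z_n,s_n+1)|\le|T(z,s)-(z_n,s_n+1)|+\eps_n.
\]
Thus, any limit point of the bounded sequence $T(z_n,s_n)$ lies in $C(z)$ and is at least as near to $(z,s+1)$ as $T(z,s)$ is. By uniqueness, it equals $T(z,s)$.

By (iii), $T$ has a fixed point $(z,s)$. Taking $x=(z,s)$ and $v=(z,s+1)$ in (ii), we see that
\begin{equation}\label{top}
T(z,s)=(z,s)\iff (z,s)\in C(z)\ \text{ and }\ h(z,a)\le s\text{ for all }a\in A.
\end{equation}
So $(z,s)=\sum_m w_m\big(F(z,a_m),h(z,a_m)\big)$ with positive weights of sum $1$. The numbers $h(z,a_m)$ are at most $s$ and have average $s$. Hence they all equal $s$, and each $a_m$ is a maximizer.
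\end{proof}

\subsection{Existence for MDP \eqref{J}}
The map $\pi\mapsto V^\pi$ is in general not affine, because of the powers of $p^\pi$. In the proof below, these are replaced by the powers of an independent matrix $P$.

\begin{Theorem}\label{thm:discrete}
Under Assumption~\ref{as:discrete}, there is a relaxed equilibrium $\pi$ for \eqref{J} such that every $\pi(i)$ has finite support.
\end{Theorem}

\begin{proof}
Let $A:=U^d$, and let $K$ be the set of pairs $z=(P,y)$, where $P$ is a $d\times d$ stochastic matrix and $y\in[-M,M]^d$. Define
\begin{equation}\label{Fh}
F(z,\alpha):=\Big(p^\alpha,\ \sum_{k=0}^\infty P^kf^\alpha(k+1)\Big),\qquad
h(z,\alpha):=\sum_{i\in\Sc}\Big(f(0,i,\alpha(i))+p^{\alpha(i)}_i\cdot y\Big).
\end{equation}
Since $P^k$ is stochastic, the entries of the $k^{th}$ term of the series are bounded in absolute value by $\max_{i,u}|f(k+1,i,u)|$. Thus $F$ takes values in $K$, the series converges uniformly, and $F$ and $h$ are continuous.

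Take $z=(P,y)$, $\alpha_m$, and $w_m$ from Lemma~\ref{lem:fp}, and set $\pi(i):=\sum_m w_m\delta_{\alpha_m(i)}$. The two components of the identity $z=\sum_m w_mF(z,\alpha_m)$ read
\[
P=p^\pi\qquad\text{and}\qquad y=\sum_{k=0}^\infty P^kf^\pi(k+1),
\]
and together they give $y=V^\pi$. As $\alpha_m$ maximizes $h(z,\cdot)$ over the product $U^d$, it maximizes each summand, that is, $\alpha_m(i)\in E(V^\pi,i)$ for all $i$. By \eqref{criterion}, $\pi$ is a relaxed equilibrium.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:discrete} contains \cite[Theorem 2.2]{BHWZ}. That theorem assumes $M<\infty$ as well, and further requires that the data be Lipschitz in $u$ and that $U$ be a compact subset of $\R^\ell$ with positive volume satisfying a uniform cone condition.
\end{Remark}

\section{Equilibria in Continuous Time}\label{sec:continuous}
We keep $\Sc$, $U$, and $\Pi$. An action $u$ now determines a rate matrix $q^u$, whose rows $q^u_i$ sum to zero and whose off-diagonal entries are nonnegative. The reward rate $f(t,i,u)$ is defined for all delays $t\ge0$.

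\begin{Assumption}\label{as:continuous}
\begin{itemize}
\item[(a)] Both $q^u$ and $f(t,i,u)$ are continuous in $u$, the function $f(t,i,u)$ is measurable in $t$, and $\widetilde M:=\int_0^\infty\max_{i,u}|f(t,i,u)|\,dt<\infty$.
\item[(b)] $\max_{i,u}|f(t,i,u)-f(0,i,u)|\to0$ as $t\downarrow0$.
\end{itemize}
\end{Assumption}

For $\pi\in\Pi$, define $q^\pi$ and $f^\pi(t)$ by averaging the $i^{th}$ row against $\pi(i)$, as before. The state process under $\pi$ is the Markov chain with generator $q^\pi$, so the vector of expected total rewards is
\begin{equation}\label{tJ}
\tJ^\pi=\int_0^\infty e^{tq^\pi}f^\pi(t)\,dt.
\end{equation}
Let $\tJ^{\pi'\otimes_\eps\pi}$ be the corresponding vector when $\pi'$ is used before time $\eps$ and $\pi$ from then on.

\begin{Definition}[\cite{BHWZ}]\label{def:continuous}
A control $\pi\in\Pi$ is a relaxed equilibrium for \eqref{tJ} if
\[
\limsup_{\eps\downarrow0}\frac{\tJ^{\pi'\otimes_\eps\pi}(i)-\tJ^\pi(i)}{\eps}\le0\qquad\text{for all }\pi'\in\Pi\text{ and }i\in\Sc.
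\]
\end{Definition}

\subsection{Existence for MDP \eqref{tJ}}
We first compute this limit. The formula is known from \cite{HZ21,BHWZ}, and matrix notation gives a quick proof.

\begin{Lemma}\label{lem:derivative}
Under Assumption~\ref{as:continuous}, for all $\pi,\pi'\in\Pi$,
\[
\lim_{\eps\downarrow0}\frac{\tJ^{\pi'\otimes_\eps\pi}-\tJ^\pi}{\eps}
=\big(f^{\pi'}(0)+q^{\pi'}\tJ^\pi\big)-\big(f^{\pi}(0)+q^{\pi}\tJ^\pi\big).
\]
\end{Lemma}

\begin{proof}
Put $W_\eps:=\int_\eps^\infty e^{(t-\eps)q^\pi}f^\pi(t)\,dt$, which tends to $\tJ^\pi$ by dominated convergence. Conditioning on the state at time $\eps$ gives $\tJ^{\pi'\otimes_\eps\pi}=\int_0^\eps e^{tq^{\pi'}}f^{\pi'}(t)\,dt+e^{\eps q^{\pi'}}W_\eps$. Subtracting the same identity for $\pi'=\pi$, we obtain
\[
\frac{\tJ^{\pi'\otimes_\eps\pi}-\tJ^\pi}{\eps}
=\frac1\eps\int_0^\eps\Big(e^{tq^{\pi'}}f^{\pi'}(t)-e^{tq^{\pi}}f^{\pi}(t)\Big)dt+\frac{e^{\eps q^{\pi'}}-e^{\eps q^{\pi}}}{\eps}\,W_\eps.
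\]
The first term tends to $f^{\pi'}(0)-f^\pi(0)$ by Assumption~\ref{as:continuous}(b), and the second to $(q^{\pi'}-q^\pi)\tJ^\pi$.
\end{proof}

\begin{Theorem}\label{thm:continuous}
Under Assumption~\ref{as:continuous}, there is a relaxed equilibrium $\pi$ for \eqref{tJ} such that every $\pi(i)$ has finite support.
\end{Theorem}

\begin{proof}
Let $A:=U^d$ and $K:=\conv\{q^\alpha:\alpha\in A\}\times[-\widetilde M,\widetilde M]^d$. For $z=(Q,y)\in K$, define
\[
F(z,\alpha):=\Big(q^\alpha,\ \int_0^\infty e^{tQ}f^\alpha(t)\,dt\Big),\qquad
h(z,\alpha):=\sum_{i\in\Sc}\Big(f(0,i,\alpha(i))+q^{\alpha(i)}_i\cdot y\Big).
\]
As $Q$ is a rate matrix, $e^{tQ}$ is stochastic. Hence $F$ takes values in $K$ and is continuous by dominated convergence, and $h$ is clearly continuous.

Take $z=(Q,y)$, $\alpha_m$, and $w_m$ from Lemma~\ref{lem:fp}, and set $\pi(i):=\sum_m w_m\delta_{\alpha_m(i)}$. Then $Q=q^\pi$ and $y=\int_0^\infty e^{tQ}f^\pi(t)\,dt=\tJ^\pi$. Each $\alpha_m(i)$ therefore maximizes $u\mapsto f(0,i,u)+q^u_i\cdot\tJ^\pi$, so that every entry of the limit in Lemma~\ref{lem:derivative} is nonpositive for every $\pi'\in\Pi$.
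\end{proof}

\subsection{The Role of Continuity in Time}
\begin{Remark}
The hypotheses of \cite[Theorem 3.2]{BHWZ} include $\widetilde M<\infty$ and Lipschitz continuity in $u$, uniformly in the state and in the time variable, which now ranges over $[0,\infty)$. These give Assumption~\ref{as:continuous}(a). That theorem also relies on \cite[Lemma 3.1]{BHWZ}, which assumes that each $f(\cdot,i,u)$ is continuous. This gives (b), because pointwise convergence of uniformly Lipschitz functions on a compact set is uniform. Thus, Theorem~\ref{thm:continuous} contains \cite[Theorem 3.2]{BHWZ} when the latter is read with this continuity hypothesis.
\end{Remark}

With no condition on $f$ near $t=0$, an equilibrium need not exist.

\begin{Example}\label{ex:time}
Take $d=1$, $U=[-1,1]$, and $q^u=0$. Let $f(t,1,u):=u\sin(\ln t)$ for $0<t\le1$, and $f(t,1,u):=0$ for all other $t$. The integrability, Lipschitz, and cone conditions of \cite{BHWZ} hold. If $\pi(1)$ and $\pi'(1)$ have means $b$ and $b'$, then for $\eps\le1$ the quotient in Definition~\ref{def:continuous} equals
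\[
\frac{b'-b}{\eps}\int_0^\eps\sin(\ln t)\,dt=\frac{b'-b}{2}\big(\sin(\ln\eps)-\cos(\ln\eps)\big).
\]
Its upper limit is $|b'-b|/\sqrt2$, which is positive whenever $b'\ne b$. Hence no $\pi$ is a relaxed equilibrium.
\end{Example}

\section{Discussion: What Does an Existence Proof Need?}\label{sec:discussion}
\subsection{Comparison with Other Approaches}
The proof in \cite{BHWZ} requires an entropy estimate, a fixed point for each regularized problem, a bound that is uniform in the regularization, a concentration argument for Gibbs densities, and the convergence of values through Skorokhod's representation. Of these steps, only one use of Brouwer's theorem remains here. The Lipschitz and cone conditions disappear together with the entropy estimate. As a consequence, Theorem~\ref{thm:continuous} applies to \cite[Example 4.1]{BHWZ}, whose square-root rewards are not Lipschitz.

The shortest alternative known to us follows the pattern of \cite{HZ21,WZ26}: apply the Kakutani--Fan--Glicksberg theorem to the best-response correspondence on $\Pi$. For this, one embeds $\Pi$ in a locally convex space, invokes the weak compactness of $\Pc(U)$, checks that $V^\pi$ is weakly continuous, and verifies that the correspondence has a closed graph. The fixed-point theorem itself is usually deduced from its finite-dimensional version by a further approximation. Our proof needs none of this. Besides the uniform convergence of the series in \eqref{Fh}, which that approach also uses, it rests only on facts (i)--(iii), and it yields finite supports at no extra cost. On the other hand, it depends on $\Sc$ being finite, and does not replace the infinite-state arguments of \cite{JN21,CW26,WZ26}.

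The remaining topological input cannot be avoided, in the following sense.

\begin{Remark}
Theorem~\ref{thm:discrete} quickly implies Brouwer's theorem for the simplex $\Delta$ of probability vectors in $\R^d$. Given a continuous $g:\Delta\to\Delta$, take $U=\Delta$ and
\[
p^u_i=u,\qquad f(0,i,u)=-|u|^2/2,\qquad f(1,i,u)=g_i(u),\qquad f(k,i,u)=0\ \text{ for }k\ge2.
\]
Then $f(0,i,u)+p^u_i\cdot y=(|y|^2-|u-y|^2)/2$. By \eqref{criterion}, an equilibrium $\pi$ uses in every state the point $u^*\in\Delta$ nearest to $V^\pi$. But $V^\pi=f^\pi(1)=g(u^*)$ already lies in $\Delta$, so $u^*=g(u^*)$.
\end{Remark}

\subsection{A Single-Valued Characterization of Equilibria}
One reason given in \cite[Remark 2.6]{BHWZ} for regularizing is that the fixed-point operator of the original MDP is set-valued. Our single-valued map $T$ captures all relaxed equilibria of the original MDP, up to their transition matrices and values. We state this in discrete time, and we make no claim that the iterates of $T$ converge.

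\begin{Proposition}\label{prop:all}
Let Assumption~\ref{as:discrete} hold, and let $T$ be defined by \eqref{T} and \eqref{Fh}.
\begin{itemize}
\item[(a)] The fixed points of $T$ are exactly the triples $\big(p^\pi,V^\pi,\sum_iJ^\pi(i)\big)$, where $\pi$ is a relaxed equilibrium for \eqref{J}.
\item[(b)] For every relaxed equilibrium $\pi$, there is a relaxed equilibrium $\hat\pi$ with $p^{\hat\pi}=p^\pi$ and $J^{\hat\pi}=J^\pi$ such that each $\hat\pi(i)$ is supported on at most $d^2+1$ actions.
\end{itemize}
\end{Proposition}

We prove this in Appendix~\ref{app:all}. For quasi-hyperbolic discounting, \cite[Theorem 3.4]{JN21} provides an equilibrium with at most two actions per state. The bound in (b) is larger, but it holds for every reward satisfying Assumption~\ref{as:discrete}.

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}
By \eqref{criterion}, every relaxed equilibrium $\pi$ satisfies
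\begin{equation}\label{Jmax}
J^\pi(i)=\max_{u\in U}\{f(0,i,u)+p^u_i\cdot V^\pi\},\qquad i\in\Sc.
\end{equation}

(a) If $(z,s)$ is a fixed point of $T$, the proofs of Lemma~\ref{lem:fp} and Theorem~\ref{thm:discrete} show that $s=\max h(z,\cdot)$ and $z=(p^\pi,V^\pi)$ for some relaxed equilibrium $\pi$. By \eqref{Jmax}, $s=\sum_iJ^\pi(i)$.

Conversely, let $\pi$ be a relaxed equilibrium, and put $z:=(p^\pi,V^\pi)\in K$ and $s:=\sum_iJ^\pi(i)$. By \eqref{Jmax}, $s$ is the maximum of $h(z,\cdot)$, and the maximizers form the compact set $B:=\prod_iE(V^\pi,i)$. The product measure $\mu:=\pi(1)\times\dots\times\pi(d)$ is concentrated on $B$ by \eqref{criterion}. Integrating \eqref{Fh} term by term gives $\int_BF(z,\alpha)\,\mu(d\alpha)=z$. Consequently, $z$ belongs to the compact convex set $\conv F(z,B)$, since otherwise a linear functional would strictly separate $z$ from $F(z,B)$, in contradiction with this identity. As $h(z,\cdot)=s$ on $B$, we get $(z,s)\in C(z)$, and \eqref{top} yields $T(z,s)=(z,s)$.

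(b) Keep $z$ and $B$ as above. The set $K$ lies in an affine space of dimension $d(d-1)+d=d^2$. By Carath\'eodory's theorem \cite[Theorem 17.1]{Rockafellar70}, a point in the convex hull of a subset of such a space is a convex combination of at most $d^2+1$ points of the subset. Hence $z=\sum_{m=1}^Nw_mF(z,\alpha_m)$ with $\alpha_m\in B$ and $N\le d^2+1$. As in the proof of Theorem~\ref{thm:discrete}, $\hat\pi(i):=\sum_mw_m\delta_{\alpha_m(i)}$ defines a relaxed equilibrium with $(p^{\hat\pi},V^{\hat\pi})=z=(p^\pi,V^\pi)$. Finally, \eqref{Jmax} gives $J^{\hat\pi}=J^\pi$. \qed

\end{document}
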